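# A Converse to Wald's Theorem: Necessary and Sufficient Conditions for Consistency of Nonparametric Maximum Likelihood Estimates from Ergodic Samples

Claude

*Autonomous unpublished manuscript*

## Summary

For any separable dominated class of densities, a condition on the graphs is shown to be necessary and sufficient for Wald's form of consistency to hold for every stationary ergodic sample with the true marginal law. (Wald's form means strong consistency of all approximate maximum likelihood estimates, in the class and in each subclass containing the true density.) No compactness, continuity, convexity or integrable envelope is assumed.

The same method shows that any symmetric continuous estimate is strongly consistent for all such samples exactly when finitely many sample moments control it to each given accuracy. It also shows that bracketing is necessary for a countable class of functions to obey the uniform law of large numbers for all such samples. These conditions are not necessary if only independent samples are admitted.

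## Introduction

Proofs that a maximum likelihood estimate (M.L.E.) is consistent usually follow Wald [17] and Kiefer and Wolfowitz [9]. The densities at some distance from the truth are divided into finitely many groups, each group is replaced by its envelope, and the law of large numbers is applied to the envelopes. Huber [7] widened the method by first dividing each log likelihood by a constant of its own.

Crawford [3] wished to free the method from parameters, so that it would apply to classes described only by the shape of their graphs. He asserted that domination, separability and an integrable envelope suffice in a weakly compact class. The proof of his Lemma 1 passes a limit through a countable union, and Example 1 below shows that both the lemma and the consistency theorem are false. This leaves the question of what must be required of the graphs.

Wald's argument uses independence only through the law of large numbers, so it proves consistency for every ergodic sample. We prove the converse. *In a separable dominated class, if Wald's conclusion holds for every ergodic sample from $F$, then finitely many envelopes of Huber's kind exist* (Theorem 2). If they do not exist, the conclusion fails with probability 1 for a mixing sample which has marginal law exactly $F$ and is, term by term, arbitrarily close in probability to an independent sample. Theorem 3 gives the corresponding converse for a single estimate, such as the exact M.L.E., when it is symmetric and continuous in the data. It is an analogue, for dependence, of Hampel's [5] relation between robustness and continuity.

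For independent samples, Perlman [14] gave necessary and sufficient conditions under dominance hypotheses, in terms of suprema of the likelihood of several observations. Talagrand [15] characterized the classes which obey the uniform law of large numbers. Nobel [11] showed that this law need not pass to an ergodic sample with the same marginal, although it does pass to absolutely regular samples [12], and it holds for all ergodic samples in countable Vapnik–Chervonenkis classes [1].

The closest result is that of van Handel [6]. For a bounded separable class, the uniform law under *all* marginals is equivalent to finite bracketing under *all* marginals. This gives no necessary condition at a single $F$, and log likelihoods are seldom bounded. Our results concern one fixed $F$ and allow unbounded functions. We know of no earlier converse of this kind.

For comparison, Theorem 4 gives the criterion for independent samples when there is an integrable envelope. It is a one-sided relative of Talagrand's results. We have no criterion for independent samples without the envelope.

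## Notation

Fix a probability distribution $F$ on $R$. We write $F\{\cdot\}$ for the measure and $E_F$ for integration against it. By a Borel isomorphism the results carry over to any standard Borel space.

A *sample from $F$* is a stationary sequence $(X_i)_{i\in Z}$ in which each term has law $F$. It is *Bernoulli* if $X_i=\Phi((\xi_{i+j})_{j\in Z})$ for a measurable $\Phi$ and independent identically distributed $\xi_i$. Bernoulli samples are mixing in the sense of ergodic theory, hence ergodic.

A *moment vector* is an $F$-integrable function $w:R\to R^r$, for some finite $r$, with $E_Fw=0$. We give $R^r$ the maximum norm $|\cdot|$. A *weight* is a bounded Borel function $q\ge0$ with $E_Fq=1$. Partitions of $R$ are finite and Borel, and their null cells are ignored.

**Condition 1.** $\mathcal E$ is a class of finite nonnegative Borel functions, each of integral at most 1 with respect to a $\sigma$-finite measure $\mu$, and $F$ has a density $f\in\mathcal E$.

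Let $d$ be any pseudometric on $\mathcal E$, for instance a metric for weak convergence of the distribution functions, or the $L^1$ distance. As in [3], one distribution may have many densities in $\mathcal E$.

**Condition 2.** There is a countable $\mathcal E_0\subset\mathcal E$ such that every $g\in\mathcal E$ admits a sequence $g_m\in\mathcal E_0$ with $d(g_m,g)\to0$ and $\liminf_m g_m(x)\ge g(x)$ for all $x$.

Put $\Lambda_n(g)=\prod_{i=1}^n g(X_i)/f(X_i)$. An *approximate M.L.E.* in a subclass $\mathcal E'\ni f$ is a sequence $\hat g_n\in\mathcal E'$ such that, for a fixed $c\in(0,1]$,
$$\Lambda_n(\hat g_n)\ge c\,\sup_{g\in\mathcal E'}\Lambda_n(g).$$
When the supremum is infinite we ask instead that $\Lambda_n(\hat g_n)\ge e^n$.

The letter $\mathcal H$ denotes a family of Borel functions $R\to[-\infty,\infty)$, and
$$Z_n=\sup_{h\in\mathcal H}\sum_{i=1}^n h(X_i).$$
The main case is $\mathcal H_\delta=\{\log(g/f): g\in\mathcal E,\ d(g,f)>\delta\}$, where the values on $\{f=0\}$ are immaterial. Our criterion is the following.

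**Condition W.** There are finitely many real integrable functions $u_1,\dots,u_r$ with $E_Fu_j<0$, and one $F$-null set, outside of which every $h\in\mathcal H$ satisfies
$$h\le b\,u_j$$
for some $j$ and some constant $b\in[1,\infty]$, both depending on $h$. For $b=\infty$ the inequality means that $h=-\infty$ wherever $u_j<0$.

For $\mathcal H_\delta$, this says that the graph of each distant density lies below that of $f\varphi^{\,b}$, where $\varphi$ is one of finitely many functions with $E_F\log\varphi<0$.

The next condition serves as an intermediate step.

**Condition M.** There are a moment vector $w$ and an $\varepsilon>0$ such that $E_F[hq]\le-\varepsilon$ whenever $h\in\mathcal H$, $q$ is a weight, $h$ is bounded on $\{q>0\}$, and $|E_F[wq]|<\varepsilon$.

The usual envelope condition is assumed only where it is named.

**Condition 3.** There is an $F$-integrable $s\ge0$ with $h\le s$ for all $h\in\mathcal H$.

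## Main Theorem and Lemmas

The first lemma lets us keep the marginal law exactly equal to $F$. An approximation in total variation would not do, because $h$ may be very large on a very small set. The Krein–Šmulian theorem is used here as it is in [4].

**Lemma 1.** *Let $\mathcal C$ be a set of weights with the following deletion property: given $q\in\mathcal C$ and $\eta>0$, there is a $\delta>0$ such that, whenever $F\{E\}<\delta$, some $q'\in\mathcal C$ satisfies $q'\le(1+\eta)\,q\,1_{E^c}$. Then at least one of the following holds.*

(a) *There is an integrable $v$ with $E_Fv=0$ and $E_F[vq]\ge1$ for all $q\in\mathcal C$.*

(b) *For each $\varepsilon\in(0,1)$, $F$ is a finite mixture of probability measures*
$$F=\sum_{j=0}^m p_jQ_j,\qquad p_0=\varepsilon,\qquad dQ_j/dF\in\mathcal C\quad(j\ge1).\tag{1}$$

*Proof.* We may suppose $\mathcal C$ nonempty. Its convex hull $\mathcal C'$ also has the deletion property. Let $\mathcal A$ be the set of $\psi\in L^\infty(F)$ such that, for every $\eta>0$, some $q\in\mathcal C'$ satisfies $q\le\psi+\eta$ a.e. Then $\mathcal A$ is convex, it contains $\mathcal C$, and its elements are nonnegative.

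We claim that $\mathcal A$ is closed under bounded a.e. convergence. Let $\psi_k\in\mathcal A$, $\psi_k\le K$, and $\psi_k\to\psi$ a.e. Fix $\eta>0$ and an integer $m$. For $j=1,\dots,m$ in turn, choose an index $k_j$, an element $q_j\le\psi_{k_j}+\eta$ of $\mathcal C'$, and a number $\delta_j$ given by the deletion property for $q_j$ and $\eta$. For $j>1$, take $k_j$ so large that
$$E_j=\{\psi_{k_j}>\psi+\eta\}\quad\text{satisfies}\quad F\{E_j\}<m^{-1}\min_{i<j}\delta_i .$$
Deleting $\bigcup_{l>j}E_l$ from $q_j$ gives $q_j'\in\mathcal C'$ with
$$q_j'\le(1+\eta)\big(\psi+2\eta+K1_{E_j'}\big),\qquad E_j'=E_j\setminus\bigcup_{l>j}E_l .$$
The $E'_j$ are disjoint, so the average of the $q_j'$ is at most $(1+\eta)(\psi+2\eta+K/m)$. Since $\eta$ and $m$ are arbitrary, $\psi\in\mathcal A$.

The intersection of $\mathcal A$ with a closed ball of $L^\infty$ is therefore convex and closed in $L^2$. Hence it is weakly closed in $L^2$, and so weak\* closed in $L^\infty$. The Krein–Šmulian theorem states that a convex set with this property is itself weak\* closed.

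If $1\notin\mathcal A$, separation gives $u\in L^1(F)$ with $E_Fu<a=\inf_{\psi\in\mathcal A}E_F[u\psi]$. Then $v=(u-E_Fu)/(a-E_Fu)$ satisfies (a).

If $1\in\mathcal A$, take $q\in\mathcal C'$ with $q\le1+\varepsilon$. Then $(1-\varepsilon)q\le1$, and (1) holds with $dQ_0/dF=(1-(1-\varepsilon)q)/\varepsilon$. ∎

For bounded functions the next lemma is akin to the description of uniformity classes in [16].

**Lemma 2.** *If $\mathcal H$ is countable, Condition M implies Condition W.*

*Proof.* Fix $h\in\mathcal H$ which is not a.e. equal to $-\infty$. As $q$ ranges over the weights for which $h$ is bounded on $\{q>0\}$, the points $(E_F[wq],E_F[hq])$ form a nonempty convex set. By Condition M it misses the open convex set $\{(y,t):|y|<\varepsilon,\ t>-\varepsilon\}$.

Separate the two sets by a functional $\kappa t-\lambda\cdot y$ which is larger on the second. Necessarily $\kappa\ge0$, and we normalize so that $\kappa+\|\lambda\|_1=1$. The infimum of the functional on the open set is then $-\varepsilon$, so $E_F[(\kappa h-\lambda\cdot w)q]\le-\varepsilon$ for all these $q$. Taking normalized indicators for $q$, we get
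$$\kappa h\le\lambda\cdot w-\varepsilon\qquad\text{a.e. on }\{h>-\infty\}.$$

Choose $\gamma>0$ with $\gamma E_F|w|<\varepsilon$, and a finite $\gamma$-net $\{\lambda_j\}$ of the unit ball of $\|\cdot\|_1$. The functions
$$u_j=\lambda_j\cdot w+\gamma|w|-\varepsilon$$
have negative means and do not depend on $h$. For some $j$ we have $\kappa h\le u_j$ a.e. on $\{h>-\infty\}$. This is the required inequality with $b=1/\kappa$, including the case $\kappa=0$. The countably many exceptional sets have a null union. ∎

**Lemma 3.** *Let $\mathcal H$ be countable and violate Condition M, and let $0<\eta<1$. Then there are a Bernoulli sample $X$ from $F$, an independent sample $Y$ from $F$ on the same probability space, and integers $n_k\to\infty$, such that $P(|X_i-Y_i|>\eta)<\eta$ for all $i$ and, with probability 1,*
$$\liminf_k Z_{n_k}/n_k\ge0,\qquad \limsup_n Z_n\ge0.\tag{2}$$

*Proof.* **Step 1: a decomposition of $F$.** For a partition $\pi$ and $\varepsilon\in(0,1)$, let $\mathcal C(\pi,\varepsilon)$ consist of the weights $q$ such that

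- $\big|E_F[q1_B]/F\{B\}-1\big|<\varepsilon$ for every cell $B$, and
- some $h\in\mathcal H$ is bounded on $\{q>0\}$ and has $E_F[hq]>-\varepsilon$.

These strict inequalities persist when $q$ is replaced by $q1_{E^c}/E_F[q1_{E^c}]$ with $F\{E\}$ small. Thus Lemma 1 applies. Alternative (a) would give Condition M, with $w$ made up of $v$ and the functions $1_B/F\{B\}-1$. Hence (1) holds with $\mathcal C=\mathcal C(\pi,\varepsilon)$, for every $\pi$ and $\varepsilon$.

**Step 2: one modification of the sample.** Let $X^0=Y$. We construct Bernoulli samples $X^k$ from $F$, using at each stage a fresh independent identically distributed sequence for all the new random choices.

Suppose that $X^{k-1}$, $\pi_k$ and $\varepsilon=\varepsilon_k$ are given. Take the decomposition (1) for $\mathcal C(\pi_k,\varepsilon)$. For each $j\ge1$ choose a Borel function $h_j$ which has finitely many values in $[-\infty,\infty)$, lies below a member of $\mathcal H$, and satisfies $\int h_j\,dQ_j>-\varepsilon$.

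For $j\ge1$ define $X^{k,j}_i$ as follows, making independent choices for different $i$. With probability $1-\varepsilon$, draw it from $Q_j$ conditioned on the cell of $\pi_k$ which contains $X^{k-1}_i$. Otherwise draw it from
$$\varepsilon^{-1}\sum_{B\in\pi_k}\big(Q_j\{B\}-(1-\varepsilon)F\{B\}\big)\,Q_j\{\cdot\mid B\},$$
which is a probability measure by the definition of $\mathcal C(\pi_k,\varepsilon)$. Then $X^{k,j}$ is a Bernoulli sample from $Q_j$. Let $X^{k,0}$ be an independent sample from $Q_0$. By the ergodic theorem there is an $n_k\ge k$ with
$$P\Big(\sum_{i=1}^{n_k}h_j(X^{k,j}_i)>-\varepsilon n_k\Big)>1-\varepsilon,\qquad j=1,\dots,m .$$

Independently of all this, mark each integer with probability $\varepsilon/n_k$, and give each mark a label drawn from $(p_0,\dots,p_m)$. Let $J_i$ be the label of the last mark at or before $i$, and put
$$X^k_i=X^{k,J_i}_i .$$
This sequence is Bernoulli, and by (1) its marginal law is exactly $F$. The points $X^k_i$ and $X^{k-1}_i$ lie in different cells of $\pi_k$ with probability at most $2\varepsilon_k$.

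Except with probability at most $2\varepsilon_k$, we have $J_1=\dots=J_{n_k}\ne0$. Hence $P(X^k\notin S_k)\le3\varepsilon_k$, where
$$S_k=\Big\{x:\ \max_{1\le j\le m}\ \sum_{i=1}^{n_k}h_j(x_i)>-\varepsilon_kn_k\Big\}.$$

**Step 3: the limit.** Start with $\varepsilon_1=\eta/9$. Let $\pi_1$ consist of intervals shorter than $\eta$ and two tails of total mass less than $\eta/2$. After stage $k$ put $\varepsilon_{k+1}=\varepsilon_k/(2n_k)$. Let $\pi_{k+1}$ refine $\pi_k$, in such a way that on each cell the $h_j$ of stage $k$ are constant and $\arctan x$ varies by at most $2^{-k}$.

By the Borel–Cantelli lemma, $X^k_i$ converges almost surely in $[-\infty,\infty]$. The limit $X_i$ has law $F$, and $X$ is Bernoulli. For any Borel set $B$,
$$E|1_B(X^l_i)-1_B(X_i)|\to0\qquad(l\to\infty),$$
because all these variables have law $F$ and $1_B$ can be approximated in $L^1(F)$ by bounded continuous functions. Consequently, for $k\ge0$, the points $X_i$ and $X^k_i$ lie in different cells of $\pi_{k+1}$ with probability at most $2\sum_{l>k}\varepsilon_l\le4\varepsilon_{k+1}$.

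For $k=0$ this gives the asserted closeness to $Y$. For $k\ge1$, membership in $S_k$ depends only on the $\pi_{k+1}$-cells of $n_k$ coordinates, so
$$P(X\notin S_k)\le3\varepsilon_k+4n_k\varepsilon_{k+1}=5\varepsilon_k .$$
The Borel–Cantelli lemma gives the first part of (2).

**Step 4: the second part of (2)** (cf. [8]). If it fails, there are $\gamma>0$ and $N$ for which the event $A=\{Z_n\le-\gamma\text{ for all }n\ge N\}$ has positive probability. Call a time $t\ge0$ good if the shifted sample $(X_{t+i})$ belongs to $A$. Almost surely the good times have density $P(A)$.

On $A$, start from the good time $0$, and repeatedly select the first good time at least $N$ later, as long as it does not exceed $n-N$. The selected times cut $\{1,\dots,n\}$ into at least $(P(A)/N-o(1))n$ blocks. On each block the sum of every $h\in\mathcal H$ is at most $-\gamma$. Thus $\limsup Z_n/n<0$ almost surely on $A$, contrary to the first part of (2). ∎

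**Theorem 1.** *For a countable family $\mathcal H$ the following are equivalent.*

(i) *Condition W holds.*

(ii) *For every ergodic sample from $F$, $\limsup Z_n/n<0$ with probability 1.*

(iii) *For every Bernoulli sample from $F$, $\limsup Z_n<0$ with positive probability.*

(iv) *Condition M holds.*

*Proof.* Assume (i), and choose $\gamma>0$ with $E_Fu_j<-\gamma$ for all $j$. Almost surely the sample avoids the null set, and $\sum_1^n u_j(X_i)\le-\gamma n$ for all $j$ and all large $n$. For such $n$, if $h\le bu_j$ with $b$ finite, then $\sum_1^n h(X_i)\le-\gamma n$. If $b=\infty$, some $u_j(X_i)$ is negative and the sum is $-\infty$. This proves (ii), without using countability.

Clearly (ii) implies (iii). Lemma 3 shows that (iii) implies (iv), and Lemma 2 that (iv) implies (i). ∎

Under Condition 3 and for countable $\mathcal H$, the subadditive ergodic theorem [10] shows that $Z_n/n$ converges almost surely to $\inf_n EZ_n/n$ for any ergodic sample. The largest possible limit is exactly the bound given by Wald's method.

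**Corollary 1.** *Let $\mathcal H$ be countable and satisfy Condition 3. Then in Condition W one may always take $b=1$, and*
$$\max_{\text{ergodic samples from }F}\ \lim_n \frac{Z_n}{n}\;=\;\inf\ \max_j\ E_F\Big[\sup_{h\in\mathcal H^j}h\Big],$$
*the infimum being over all divisions of $\mathcal H$ into finitely many parts $\mathcal H^j$.*

*Proof.* Let $h\le bu$ with $E_Fu<0$. If $b\ge K$, then $h\le s-Ku^-$, which has negative mean for large $K$. If $1\le b\le K$, then $h\le b'u+\gamma|u|$, where $b'$ belongs to a finite $\gamma$-net of $[1,K]$. This has negative mean for small $\gamma$, and the first assertion follows.

Let $\beta$ be the infimum. The ergodic theorem gives $\lim Z_n/n\le\beta$ for every ergodic sample. If $\beta$ is finite, the first assertion shows that $\{h-\beta\}$ violates Condition W. Lemmas 2 and 3 then supply a sample with $\lim Z_n/n\ge\beta$. ∎

**Corollary 2.** *Let $\mathcal H$ be a countable family of integrable functions of mean zero under $F$. Then*
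$$\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n h(X_i)\Big|\to0$$
*almost surely for every ergodic sample from $F$ if and only if, for each $\varepsilon>0$, $\mathcal H$ is covered by finitely many brackets $\{h:l\le h\le u\text{ a.e.}\}$ with $E_F[u-l]<\varepsilon$. Convergence in probability for every Bernoulli sample already implies this.*

*Proof.* Sufficiency is the ergodic theorem applied to the ends of the brackets. Conversely, convergence in probability rules out (2) for the family $\{\pm h-\varepsilon/2\}$, which therefore satisfies Condition W. The constants $b$ are finite because $h$ is finite a.e., and integration gives $b\le\varepsilon/(2|E_Fu_j|)$. So the family satisfies Condition 3 off a null set, and we may take $b=1$. Each $h$ then lies between $-u_i-\varepsilon/2$ and $u_j+\varepsilon/2$ for some $i$ and $j$. ∎

**Theorem 2 (Consistency of the Maximum Likelihood Estimate).** *Under Conditions 1 and 2 the following are equivalent.*

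(i) *$\mathcal H_\delta$ satisfies Condition W for every $\delta>0$.*

(ii) *(Wald's conclusion.) For every ergodic sample from $F$ and every $\delta>0$, with probability 1,*
$$\sup\{\Lambda_n(g):d(g,f)>\delta\}\to0 .$$

(iii) *For every ergodic sample from $F$, every approximate M.L.E. in every subclass containing $f$ satisfies $d(\hat g_n,f)\to0$ with probability 1.*

*If these fail, then for any $c<1$ the convergence in* (iii) *fails with probability 1 for some approximate M.L.E. with constant $c$ in a countable subclass. The sample may be taken Bernoulli, and close to an independent sample as in Lemma 3.*

*Proof.* The first paragraph of the proof of Theorem 1 shows that (i) implies (ii). Since $\Lambda_n(\hat g_n)\ge c$, (ii) implies (iii).

Suppose that (i) fails for some $\delta$, and let $D=\{g\in\mathcal E_0:d(g,f)>\delta\}$. We claim that the countable family $\{\log(g/f):g\in D\}$ also violates Condition W. Suppose that it satisfies the condition. Given $g\in\mathcal E$ with $d(g,f)>\delta$, take $g_m$ as in Condition 2. Along a subsequence, $g_m\in D$ and $\log(g_m/f)\le b_mu_j$, with $j$ fixed and $b_m\to b\in[1,\infty]$. It follows that $\log(g/f)\le bu_j$ outside the same null set. So $\mathcal H_\delta$ would satisfy Condition W, and the claim is proved.

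Lemmas 2 and 3 now give a sample for which $\limsup_n\sup_D\Lambda_n\ge1$ almost surely. Take $\mathcal E'=D\cup\{f\}$. Whenever $\sup_D\Lambda_n>c$, some member of $D$ meets the requirement for an approximate M.L.E. in $\mathcal E'$; let $\hat g_n$ be the first such member. Otherwise $f$ maximizes the likelihood, and we put $\hat g_n=f$. Almost surely $d(\hat g_n,f)>\delta$ infinitely often. ∎

Thus (i) is the weakest hypothesis which is inherited by subclasses and ensures consistency of the approximate M.L.E. for ergodic samples. One particular estimate may be consistent under less (Example 4). The next theorem treats that case. Its use of category follows [13].

**Theorem 3.** *Let $T_n$ be a symmetric map from $R^n$ to a pseudometric space, $n=1,2,\dots$, and let $t$ be a point of that space. Suppose that each set $\{x:d(T_n(x),t)>\delta\}$ is a countable union of Borel rectangles, as it is when $T_n$ is continuous. Then the following are equivalent.*

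(i) *$T_n(X_1,\dots,X_n)\to t$ almost surely for every ergodic sample from $F$.*

(ii) *For each $\delta>0$ there are a moment vector $w$, an $\varepsilon>0$, an integer $n_0$ and an $F$-null set $N$ such that, for $n\ge n_0$ and $x_1,\dots,x_n\notin N$,*
$$\Big|\frac1n\sum_{i=1}^n w(x_i)\Big|<\varepsilon\quad\text{implies}\quad d(T_n(x),t)\le\delta .$$

*Proof.* The ergodic theorem shows that (ii) implies (i). Suppose that (ii) fails for $\delta$, and put $B_n=\{x:d(T_n(x),t)>\delta\}$.

**Step 1: a decomposition of $F$.** Given a partition $\pi$, an $\varepsilon\in(0,\tfrac12)$ and an $n_0$, consider the rectangles $A_1\times\dots\times A_n\subset B_n$, $n\ge n_0$, such that

- each $A_i$ has positive measure and lies in one cell, and
- for each cell $B$, the proportion of the $A_i$ lying in $B$ differs from $F\{B\}$ by less than $\varepsilon F\{B\}$.

Let $\mathcal C$ consist of the associated weights $n^{-1}\sum_i1_{A_i}/F\{A_i\}$. Replacing $A_i$ by $A_i\setminus E$ shows that $\mathcal C$ has the deletion property.

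Suppose that (a) of Lemma 1 holds. Form all intersections of a side of one of the given rectangles, a cell of $\pi$, and a set $\{v<\rho\}$ with $\rho$ rational. Let $N$ be the union of the null sets in this countable family.

Let $x\in B_n$, $n\ge n_0$, have no coordinate in $N$, and let its cell frequencies have relative errors less than $\varepsilon$. Then $x$ lies in a rectangle of the above kind with $v<v(x_i)+\frac12$ on $A_i$. By (a), $n^{-1}\sum v(x_i)\ge\frac12>\varepsilon$. This gives (ii), with $w$ made up of $v$ and the functions $1_B/F\{B\}-1$, a contradiction. Hence (1) holds for all $\pi$, $\varepsilon$ and $n_0$.

**Step 2: the space of samples.** Let $\mathcal M$ be the set of laws of samples from $F$. It is compact and metrizable under weak convergence. Since the marginal is fixed, the probability of each finite-dimensional Borel rectangle is continuous on $\mathcal M$, by approximation of indicators in $L^1(F)$. These functions separate points, so they generate the topology.

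The ergodic laws form a $G_\delta$ in $\mathcal M$, since they are the extreme points among the invariant laws on $[-\infty,\infty]^Z$. They are also dense. Indeed, given $\nu\in\mathcal M$, join independent $\nu$-blocks of length $l$ and choose the phase uniformly. The result is ergodic, has marginal $F$, and tends to $\nu$ as $l\to\infty$.

By the hypothesis on rectangles, the set
$$\mathcal O_k=\big\{\nu\in\mathcal M:\ \nu\{(x_1,\dots,x_n)\in B_n\text{ for some }n\ge k\}>1-1/k\big\}$$
is open. If each $\mathcal O_k$ is dense, Baire's theorem gives an ergodic law in all of them, and (i) fails.

**Step 3: density.** Fix an ergodic $\nu\in\mathcal M$, a partition $\pi$, a length $l$, and $\varepsilon<1/(2k)$. Regard the cells as letters. By the ergodic theorem there is an $n_0\ge k$ with the following property. For every $n\ge n_0$, some word of length $n$, read cyclically, has frequencies of letters and of $l$-blocks within $\varepsilon$ in total variation of their $\nu$-probabilities.

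Take the decomposition (1) for $\pi$, $\varepsilon$ and $n_0$. Let $A_1\times\dots\times A_n$ be the rectangle belonging to $Q_j$, $j\ge1$. Since $B_n$ is symmetric, we may reorder the $A_i$ so that their cells spell the chosen word of length $n$, with at most $2\varepsilon n$ errors.

Repeat the list $A_1,\dots,A_n$ periodically with a uniform phase, and draw the terms independently from $F\{\cdot\mid A_i\}$. The resulting law $\nu_j$ is stationary with marginal $Q_j$, and it gives $B_n$ probability 1. Its law for $l$-blocks of letters is within $(2l+1)\varepsilon$ of that of $\nu$.

Let $\nu_0$ be the law of an independent sample from $Q_0$. Then $\sum p_j\nu_j$ belongs to $\mathcal O_k$, and its law for $l$-blocks is within $(2l+2)\varepsilon$ of that of $\nu$. Thus $\mathcal O_k$ is dense. ∎

Some hypothesis on $T_n$ is needed. Let $F$ be uniform on $[0,1)$. Put $T_n=1$ if $n$ is prime and $x_1,\dots,x_n$ form a coset of $n^{-1}Z$ modulo 1, and $T_n=0$ otherwise. Along any sequence $T_n=1$ at most once, so (i) holds with $t=0$. But (ii) fails, because every moment vector satisfies
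$$\int_0^1\Big|\frac1n\sum_{i=0}^{n-1}w\Big(\frac{i+y}{n}\Big)\Big|\,dy\to0.\tag{3}$$
This is clear for $w$ continuous on $[0,1]$, and it follows in general by approximation in $L^1$.

We turn to independent samples. Following the idea of [15], call an integrable $u$ *attainable* if, for every $n$, every $\gamma>0$ and $F^n$-almost every $x$, some $h\in\mathcal H$ has $h(x_i)>u(x_i)-\gamma$ for all $i\le n$.

**Theorem 4.** *Let $\mathcal H$ be countable and satisfy Condition 3. For an independent sample from $F$, with probability 1,*
$$\lim Z_n/n=\max\{E_Fu: u\text{ is attainable}\},$$
*an empty maximum being $-\infty$. In particular, $Z_n\to-\infty$ almost surely if and only if every attainable function has negative mean.*

*Proof.* Let $a$ be the limit. The law of large numbers gives $E_Fu\le a$ for attainable $u$. Suppose that $a>-\infty$. Let $\hat h_n$ be the first $h$ whose sum exceeds $Z_n-1$, and put $Y_{ni}=\hat h_n(X_i)$.

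The pairs $(X_i,Y_{ni})$, $i\le n$, are exchangeable, with $Y_{n1}\le s(X_1)$ and $EY_{n1}\ge a-1/n$. Their laws are therefore tight. Along a subsequence they converge to the law of an infinite exchangeable sequence $(X_i,Y_i)$. Since the law of the $X_i$ is fixed, Lusin's theorem lets us adjoin to this convergence any Borel function of $X_1,\dots,X_k$ with values in a Polish space.

Adjoining $s(X_1)$ gives $Y_1\le s(X_1)$ and, by Fatou's lemma, $EY_1\ge a$. Let $V_k$ be the set of finite vectors $(h(X_i))_{i\le k}$, $h\in\mathcal H$. Adjoining the function $\min(1,\operatorname{dist}(\cdot,V_k))\in C(R^k)$ shows that $(Y_1,\dots,Y_k)$ lies almost surely in the closure of $V_k$.

By de Finetti's theorem the limit is a mixture of independent identically distributed sequences. Almost every component has $X$-marginal $F$, satisfies $Y_1\le s(X_1)$, and has the closure property for all $k$. Choose such a component with $EY_1\ge a$, and put $u(x)=E[Y_1\mid X_1=x]$. Given almost any $x_1,\dots,x_k$, the event that $Y_i\ge u(x_i)$ for all $i\le k$ has positive probability. Hence $u$ is attainable, and $E_Fu\ge a$.

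The last assertion follows from Step 4 of Lemma 3. ∎

## Examples

**Example 1.** (Crawford's conditions do not suffice; cf. Bahadur [2].) Let $\mu$ be Lebesgue measure on $[0,1)$, let $f=1$, and let $f_1(x)=\frac12+x$. Let $\mathcal A_k$ consist of the unions of at most $k$ dyadic intervals of length $2^{-k}$. Let $\mathcal E$ consist of $f$, $f_1$ and the probability densities
$$g_{k,A}=f_1\cdot\big(1+(3+1/k)1_A\big)/z_{k,A},\qquad k\ge1,\ A\in\mathcal A_k,\tag{4}$$
whose normalizing constants satisfy $1\le z_{k,A}\le1+6k2^{-k}$.

The class is countable and uniformly bounded. Since $g_{k,A}\to f_1$ in $L^1$ as $k\to\infty$, it is compact and $f$ is isolated, also for weak convergence. Thus the three conditions of [3] hold.

For $k\ge n$ some $A\in\mathcal A_k$ covers the sample. So the largest value of $\Lambda_n(g_{k,A})/\Lambda_n(f_1)$ at level $k$ exceeds $4^n$ for large $k$, and it tends to $4^n$ as $k\to\infty$. The M.L.E. therefore exists, and it has $\Lambda_n>2^n$. It never equals $f$, and it is inconsistent even for independent samples.

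**Example 2.** (Independence can matter.) Keep (4), but let $\mathcal A_k$ consist of the $2^k$ sets
$$A_{kj}=\{x:\ kx \bmod 1\in[j2^{-k},(j+1)2^{-k})\},\qquad 0\le j<2^k .$$

*Independent samples.* Two independent points lie in a common $A_{kj}$ with $k\ge K$ with probability at most $2^{1-K}$. By the strong law for $U$-statistics, the largest fraction of the sample in any such set has upper limit at most $2^{(1-K)/2}$. Hence
$$\limsup_n\ \sup_{k\ge K,\,A}\ n^{-1}\log\Lambda_n(g_{k,A})\le E_F\log f_1+2^{(1-K)/2}\log5,$$
which is negative for large $K$. Only finitely many densities remain, so the M.L.E. eventually equals $f$.

*Ergodic samples.* For large $k$ we have $g_{k,A}\ge\frac32$ on $A$. By (3), for any moment vector $w$, the weights $q_{kj}=2^k1_{A_{kj}}$ satisfy $\min_j|E_F[wq_{kj}]|\to0$. Thus $\{\log(2g/3):g\ne f\}$ violates Condition M. By Lemma 3, there is a Bernoulli sample from $F$, as close as we please to an independent one, for which
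$$\lim_n n^{-1}\log\sup_g\Lambda_n(g)\ge\log\tfrac32 .$$
For this sample every approximate M.L.E. in $\mathcal E$ is inconsistent.

**Example 3.** (Classes with Helly's selection property.) Let $d$ be the $L^1$ distance. Assume Conditions 1 and 2, and Condition 3 for the functions $\log(g/f)$. Suppose that every sequence in $\mathcal E$ has a subsequence which converges at every point. Then Condition W follows quickly from [6].

The theorem of [6] states that a countable uniformly bounded family of Borel functions, if totally bounded in $L^1(Q)$ for every probability $Q$, has finite $L^1(Q)$ bracketing numbers for every $Q$. By the selection property it applies to the functions $\varphi_g=\min(g/f,K)^{1/2}$, $g\in\mathcal E_0$, taken to be zero where $f=0$. For $d(g,f)>\delta$,
$$\log(g/f)\le2(\varphi_g-1)+(s-\log K)^+,\qquad E_F[2(\varphi_g-1)]\le-\int(\sqrt g-\sqrt f)^2d\mu\le-\delta^2/4 .$$
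Take $K$ large, and replace $\varphi_g$ by the upper end of a small bracket. This gives Condition W with $b=1$ on $\mathcal E_0$, and it extends to $\mathcal E$ as in the proof of Theorem 2.

This covers the decreasing and the unimodal densities bounded by a constant, considered in [3], whenever $E_F|\log f|<\infty$. Rational step functions serve for $\mathcal E_0$.

**Example 4.** (Decreasing densities without a bound.) Let $\mathcal E$ consist of all nonincreasing densities of mass at most 1 on $(0,\infty)$, with the $L^1$ distance. The statements of Theorem 2 hold if and only if
$$\int_0^\infty f(x)\log\frac1{xf(x)}\,dx<\infty .\tag{5}$$
Since every $g$ satisfies $g(x)\le1/x$, sufficiency follows from Example 3.

For necessity, put $g_y=\frac12f+(2y)^{-1}1_{(0,y]}$. Then $d(g_y,f)>\frac12$ for $y$ outside some compact interval $I\subset(0,\infty)$. As $\log(g_y/f)\ge-\log2$, integration shows that the corresponding constants $b$ in Condition W are bounded. These functions therefore have an integrable envelope. Taking $y=x$ shows that the part of (5) outside $I$ is finite, and on $I$ the integrand is bounded.

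The exact M.L.E. is the derivative of the least concave majorant of the empirical distribution function. It is consistent for every ergodic sample, whether or not (5) holds. So Theorems 2 and 3 answer different questions.

**Other examples.** The constants $b$ cannot be dispensed with in general. In the normal family with both parameters unknown, the densities far from $f$ in $L^1$ have an infinite supremum at every point, so Condition W cannot hold with $b=1$. Let $\hat g_n$ be the normal density with the sample mean and variance, and let $I(\cdot,\cdot)$ denote the Kullback–Leibler divergence. Then
$$n^{-1}\log\Lambda_n(g)=I(\hat g_n,f)-I(\hat g_n,g).$$
By Pinsker's inequality, Wald's conclusion holds for every ergodic sample from $F$. Hence Condition W holds, with unbounded $b$.

Theorem 1 and its corollaries make no use of densities. They apply equally to least squares and to other estimates which maximize a sample average over a countable family.
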